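# Estimating Heterogeneous Treatment Effects with an Unmeasured Spatial Confounder: Why the Propensity Score Should Be Fitted to the Future

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting estimators for spatio-temporal point patterns leave spillover and carryover unrestricted, but they need a correct model for the treatment intensity. We ask what can be done when a time-invariant confounding surface is missing from that model. The surface can be estimated from the treatments, and we show that it matters which periods are used. Consider $T$ periods and a planar surface of Hölder smoothness $s$. All weights fitted to past treatments have worst-case bias of order at least $T^{-s/(2s+2)}$. Up to a logarithm, so do all polynomially bounded weights fitted symmetrically to the full sample. We propose weights that are corrected using later treatments only. They estimate the conditional average treatment effect (CATE) at the rate $T^{-s/(s+1)}+T^{-1/2}$, which we prove is minimax. No outcome model or mixing condition is needed. For $s>1$, the asymptotic variance is no larger than that of weighting by the true propensity score. We also give confidence intervals and a test of effect heterogeneity.

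## 1 Introduction

Airstrikes, police patrols and many other treatments occur as point patterns that change from day to day. Their effects can travel far and last long. Papadogeorgou et al. (2022) showed how to estimate the effects of such treatments from one trajectory without modeling either kind of interference. Zhou, Imai, Lyall and Papadogeorgou (2024) extended the approach to heterogeneous effects. Their efficiency theorem states that estimating the propensity score is asymptotically no worse than knowing it.

These results require a correct parametric propensity score. In the Iraq study of Zhou et al., this is a Poisson model whose covariates include 22 time-invariant surfaces, such as distances to roads and settlements. Any such list may omit a lasting feature of the map that affects both airstrikes and violence.

A natural response is to add a nonparametric spatial effect to the model. Zhou et al. mention nonparametric propensity scores as a topic for future work, and the i.i.d. theory of Hirano et al. (2003) suggests that a flexible fit should cost nothing. Carryover, however, raises a question that has no i.i.d. counterpart: *which periods should be used to fit the weight for period $t$?*

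The error of a fitted surface records where treatment happened to fall more often than expected. Outcomes may respond to that same history, for example through accumulated grievances. The part of the error that comes from earlier periods can therefore line up with the outcomes, and it need not average out. Outcomes cannot respond to treatments that have not yet occurred.

We turn this asymmetry into three results. Let the omitted surface have smoothness $s$ in dimension $d$, and write
$$r=\frac{2s}{2s+d}.$$

First, we construct weights from a pilot fit to the past and a correction fitted to the future. The resulting CATE estimator has error of order $T^{-r}+T^{-1/2}$, uniformly over all bounded potential outcomes (Theorem 1). No estimator has a better rate (Theorem 3).

Second, when $s>d/2$, the estimator has a martingale expansion whose variance is at most that obtained with the true propensity score (Theorem 2). It also recovers, as closely as desired, the efficiency gain from estimating any parametric spatial effect.

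Third, the usual ways of fitting a propensity score cannot achieve this. Sequential fits and full-sample fits have worst-case bias of order at least $T^{-r/2}$, up to a logarithm in the second case (Theorem 4). This holds for every smoother and every choice of tuning parameters. For a Lipschitz surface in the plane, the two rates are $T^{-1/4}$ and $T^{-1/2}$.

**Related Literature.** Inference from a single trajectory with unrestricted carryover has been developed for known or parametric assignment mechanisms (Bojinov and Shephard, 2019; Papadogeorgou et al., 2022; Zhou et al., 2024). Work with flexible nuisance estimates under dependence uses a consistent outcome model or mixing conditions (Kato et al., 2021; Yu et al., 2026). Kresin et al. (2026) model the outcome point process itself. Time-invariant confounding is treated by Christiansen et al. (2022) under a structural model, and by Blackwell and Yamauchi (2021) in panels of many units. Huang (2026) and Pan (2026) study what can be identified under spatial confounding in regression models. To our knowledge, no earlier work obtains root-$T$ or minimax rates with a nonparametric propensity score and unrestricted carryover.

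We borrow several ideas. Correcting a pilot estimate with a second, undersmoothed estimate comes from higher-order influence functions and double cross-fitting (Robins et al., 2008; Newey and Robins, 2018). The exponent $r$ is the i.i.d. exponent of Robins et al. (2009) with outcome smoothness set to zero, and Theorem 3 adapts their construction. Removing a nuisance parameter with later observations goes back to Khmaladze (1981) and to the forward orthogonal deviations of Arellano and Bover (1995). Our recursion resembles the online debiasing of Deshpande et al. (2018). Its analysis uses an energy argument familiar from least-mean-squares filtering (Cesa-Bianchi et al., 1996; Hassibi et al., 1996).

The new findings are that the i.i.d. rate and the efficiency gain survive arbitrary carryover, and that conventional weights lose both.

## 2 The Proposed Methodology

### 2.1 Setup

Let $\Omega=[0,1]^d$. In period $t=1,\dots,T$ we observe a treatment pattern $W_t$, an outcome pattern $Y_t$ and covariates. We identify a pattern with its counting measure.

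Potential outcomes and potential covariates are fixed measurable functions of the treatments that precede them. They may depend on the whole path $\overline W_t=(W_1,\dots,W_t)$, and may do so differently in each period. All randomness comes from the treatments. Write $\mathcal F_t=\sigma(\overline W_t)$ and $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$.

Relative to the unit-rate process, a Poisson process with intensity $a$ has density
$$p_a(w)=\exp\Big(1-\int a\Big)\prod_{\omega\in w}a(\omega).$$

### 2.2 Causal estimands

We use the estimand of Zhou et al. (2024). Fix an intervention length $M$ and two intensities $h'$ and $h''$ that differ on a set of positive measure. Let $I_t=\{t-M+1,\dots,t\}$, $\mathbf W_t=(W_j)_{j\in I_t}$ and $T_M=T-M+1$. Let $Q$ be the law of $M$ independent unit-rate patterns, and put
$$\Delta(\mathbf w)=\prod_{m=1}^Mp_{h''}(w_m)-\prod_{m=1}^Mp_{h'}(w_m).$$

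Let $\mathbf N_t$ be the vector of outcome counts in a fixed set of pixels. The rows of $\mathbf Z_t$ contain $L$ basis functions of the pixel moderators, measured before the window $I_t$. Regressing the counts on the moderators gives
$$\mathbf C_t=(\mathbf Z_t^\top\mathbf Z_t)^{-1}\mathbf Z_t^\top\mathbf N_t,$$
which is a function of $\overline W_t$. The coefficients of the projected CATE are
$$\beta_t^*=\int\Delta(\mathbf w)\,\mathbf C_t(\overline W_{t-M},\mathbf w)\,Q(d\mathbf w),\qquad \bar\beta^*=\frac1{T_M}\sum_{t=M}^T\beta_t^*.$$

### 2.3 Assumptions

**Assumption 1.** Given $\mathcal F_{t-1}$, the pattern $W_t$ is Poisson with intensity $\lambda_t(\omega)u(\omega)$. The offset $\lambda_t$ is a known function of the history observed before $W_t$. The surface $u$ is unknown.

**Assumption 2.** For known $\kappa\ge2$ and $s>0$, on every treatment path,
$$\kappa^{-1}\le\lambda_t,u\le\kappa,\qquad 0\le h',h''\le\kappa,\qquad\|\mathbf C_t\|\le\kappa,\qquad\|u\|_{C^s}\le\kappa.$$

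Here $C^s$ is the Hölder class with $\lceil s\rceil-1$ derivatives, so $s=1$ means Lipschitz. The offset carries the measured time-varying confounders. It may be spatially rough and may react to past outcomes in any way. Section 2.7 allows it to be estimated. The potential outcomes may be related to $u$ arbitrarily.

### 2.4 Two-pass estimation procedure

For a candidate surface $a$, the inverse probability weight for the contrast is
$$\rho_t(a)=\frac{\Delta(\mathbf W_t)}{\prod_{j\in I_t}p_{\lambda_ja}(W_j)}.$$
Since $\mathbb E_{t-M}\{\rho_t(u)\mathbf C_t\}=\beta_t^*$, an oracle who knew $u$ could use $T_M^{-1}\sum_t\rho_t(u)\mathbf C_t$.

Divide $\Omega$ into $K$ congruent cubes, which need not be related to the pixels. Let $\mathcal V_K$ be the space of piecewise polynomials of degree less than $s$, with orthonormal basis $(b_k)$. For a signed measure $\mu$, write $\mu(g)=\int g\,d\mu$ and $\Pi_K\mu=\sum_k\mu(b_k)b_k$. We identify a function with the measure that has it as density. On functions, $\Pi_K$ is then the orthogonal projection.

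*Forward pass.* Set $\hat u_M=1$. For $t>M$, let $\hat u_t$ be the truncation to $[\kappa^{-1},\kappa]$ of
$$\Pi_k\Big(\frac1{t-M}\sum_{j\le t-M}\frac{W_j}{\lambda_j}\Big),\qquad k\asymp t^{1-r}.$$

*Backward pass.* Fix a gain $\nu\ge\kappa$ and let $\eta_j=\nu/(T-j+4\nu\kappa)$. Start from $\tilde u_T=0$ and compute
$$\tilde u_{j-1}=\tilde u_j+\eta_j\Pi_K(W_j-\lambda_j\tilde u_j),\qquad j=T,\dots,1.\tag{1}$$
Thus $\tilde u_t$ uses only the treatments and offsets of periods after $t$.

If $s>d/2$, run one pass with $K\asymp T^{2-2r}$. Otherwise, run one pass for each $l=0,\dots,\lfloor\log_2T\rfloor$, with $K\asymp2^{l(2-2r)}$. Take $\tilde u_t$ from the pass with $2^l\le T-t+1<2^{l+1}$.

*Weights.* Linearize $\rho_t$ at $\hat u_t$ and evaluate the result at $\tilde u_t$:
$$\hat\pi_t=\rho_t(\hat u_t)\left[1-\sum_{j\in I_t}\left\{\sum_{\omega\in W_j}\frac{\tilde u_t(\omega)-\hat u_t(\omega)}{\hat u_t(\omega)}-\int\lambda_j(\tilde u_t-\hat u_t)\right\}\right].$$
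The proposed estimator is
$$\hat\beta=\frac1{T_M}\sum_{t=M}^T\hat\pi_t\mathbf C_t.\tag{2}$$

When (1) is unrolled, the coefficient of $W_j$ in $\tilde u_t$ involves only $\lambda_{t+1},\dots,\lambda_{j-1}$. The noise in the correction therefore forms a martingale in ordinary time, even though the recursion runs backward and the offsets react to earlier treatments.

### 2.5 Asymptotic properties

Throughout, $C$ denotes a constant that depends only on $\kappa,M,s,d,L,\nu$ and the constants implicit in the choices of $k$ and $K$. The constant $C_0$ depends only on $\kappa$ and $M$. Both may change from line to line. Proofs are in the appendix.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathbb E\|\hat\beta-\bar\beta^*\|\le C\big(T^{-r}+T^{-1/2}\big).$$

The rate is parametric when $s\ge d/2$. To compare variances, fix a unit vector $v$. Let $A_t=\rho_t(u)v^\top\mathbf C_t$ for $M\le t\le T$, and $A_t=0$ otherwise. Define
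$$D_j=\sum_{t=j}^{j+M-1}(\mathbb E_jA_t-\mathbb E_{j-1}A_t),\qquad \xi_j=W_j-\lambda_ju.$$
The oracle's error in direction $v$ is exactly $T_M^{-1}\sum_{j=1}^TD_j$. For $\phi\in L^2(\Omega)$, let
$$V_T(\phi)=\frac1{T_M}\sum_{j=1}^T\mathbb E_{j-1}\{D_j-\xi_j(\phi)\}^2.$$

Then $V_T(0)$ is the oracle's variance. The term $\xi_j(\phi)$ is the score for adding $\phi$ to the log-intensity. For $M=1$ and a log-linear model of $u$, the variance that Zhou et al. obtain for inverse probability weighting is the minimum of $\lim V_T(\phi)$ over the span of the model's surfaces.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $s>d/2$. There is a martingale difference array $(D_j')$ with $\mathbb E(D_j')^4\le C\log^4T$ such that*
$$\sqrt{T_M}\,v^\top(\hat\beta-\bar\beta^*)=\frac1{\sqrt{T_M}}\sum_{j=1}^TD_j'+o_p(1).\tag{3}$$
*Its variance $V_T'=T_M^{-1}\sum_j\mathbb E_{j-1}(D_j')^2$ satisfies, for every $\phi\in L^2(\Omega)$,*
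$$\limsup_{T\to\infty}\mathbb E\{V_T'-V_T(\phi)\}_+\le\frac{C_0(\|\phi\|+\|\phi\|^2)}{\nu}.\tag{4}$$
*In particular, $V_T'\le V_T(0)+o_p(1)$. If $V_T'$ converges in probability to a constant $V$, then (3) converges in distribution to $N(0,V)$.*

The comparison (4) does not require any time average to converge. The parametric efficiency theorem of Zhou et al. assumes that the average covariance between the weighted outcomes and the score has a limit.

The proof of Theorem 1 also applies with $\Delta$ replaced by either intervention density and $\mathbf C_t$ replaced by $(\mathbf C_t,1)$. The average corrected weight for each intervention therefore estimates one at the same rate. Hence the Hájek-normalized version of (2) has error $O_p(T^{-r}+T^{-1/2})$.

### 2.6 Confidence intervals and a test of heterogeneity

Define
$$\hat{\mathbf S}=\frac M{T_M}\sum_{t=M}^T\rho_t(\hat u_t)^2\,\mathbf C_t\mathbf C_t^\top.$$
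The factor $M$ allows for correlation between overlapping windows. Let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$.

**Corollary 1.** *Suppose the conditions of Theorem 2 hold.*

*(a) If $v^\top\hat{\mathbf S}v$ converges in probability to a positive constant, then*
$$v^\top\hat\beta\pm z_{\alpha/4}\big(v^\top\hat{\mathbf S}v/T_M\big)^{1/2}$$
*covers $v^\top\bar\beta^*$ with asymptotic probability at least $1-\alpha$.*

*(b) Suppose instead that $V_T'\to v^\top\mathbf Vv$ in probability for every $v$, where $\mathbf V$ is a fixed positive definite matrix. Then the interval is valid with $z_{\alpha/2}$. For any set $J$ of coordinates, the test that compares $T_M\hat\beta_J^\top\hat{\mathbf S}_{JJ}^{-1}\hat\beta_J$ with $\chi^2_{|J|}$ is asymptotically valid for $\bar\beta_J^*=0$.*

Taking $J$ to be the non-intercept coordinates gives a test of no heterogeneity that allows for the omitted surface.

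### 2.7 Estimated offsets

**Proposition 1.** *Suppose the treatment intensity is $\lambda_tu_t$, where $u_t$ is $\mathcal F_{t-1}$-measurable, takes values in $[\kappa^{-1},\kappa]$, and satisfies $\mathbb E\|u_t-u\|_\infty^2\le\kappa/t$. Under Assumption 2, the bound of Theorem 1 still holds.*

For example, let the intensity be $\exp(\gamma^\top X_t)u$ with bounded covariates and unknown $\gamma$. One may take $\lambda_t=\exp(\hat\gamma_{t-1}^\top X_t)$ for any bounded sequential estimator with mean squared error $O(1/t)$.

## 3 Lower bounds

A small subclass $\mathcal M_0$ of models suffices for the lower bounds. In it, $\lambda_t\equiv1$, the moderators are fixed, and each potential outcome is either empty or one event at a fixed location. Thus $\mathbf C_t=y_t\mathbf c$, where $y_t(\overline W_t)\in\{0,1\}$ and $\mathbf c\ne0$ is fixed. The surface $u$ ranges over the class in Assumption 2. The bounds below also hold separately for each coordinate on which $\mathbf c$ is nonzero.

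### 3.1 The minimax rate

**Theorem 3.** *There is $c>0$ such that, for all large $T$ and every estimator $\check\beta$,*
$$\sup_{\mathcal M_0}\mathbb E\|\check\beta-\bar\beta^*\|\ge c\big(T^{-r}+T^{-1/2}\big).$$

Together with Theorem 1, this shows that uniform root-$T$ estimation is possible exactly when $s\ge d/2$.

### 3.2 Sequential and full-sample weights

Consider estimators $\check\beta=T_M^{-1}\sum_t\pi_t\mathbf C_t$ whose weights are integrable functions of $W_1,\dots,W_T$.

Call the weights *sequential* if $\pi_t$ depends only on $\overline W_t$. Call them *symmetric* if $\pi_t$ is unchanged by permuting the patterns outside $I_t$.

Plugging in a full-sample sieve, kernel or penalized likelihood estimate of $u$ gives symmetric weights. So does leaving out the current window. For $M=1$, Hájek normalization preserves symmetry and ensures $|\pi_t|\le T$.

**Theorem 4.** *Fix $B\ge0$. There is $c>0$ such that the following hold for all large $T$.*

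*(a) For all sequential weights,*
$$\sup_{\mathcal M_0}\|\mathbb E(\check\beta-\bar\beta^*)\|\ge c\,T^{-r/2}.$$

*(b) For all symmetric weights with $|\pi_t|\le T^B$,*
$$\sup_{\mathcal M_0}\|\mathbb E(\check\beta-\bar\beta^*)\|\ge c\,(T\log T)^{-r/2}.$$

Since $r<1$, neither class has root-$T$ risk at any finite smoothness.

Carryover is the cause of (b). Suppose $M=1$, $\lambda_t\equiv1$, and $\mathbf C_t$ depends on $W_t$ alone. Reordering the periods then gives another model with the same estimand. Averaging (2) over all orderings yields symmetric weights, which satisfy Theorem 1 by convexity. Their second moments are polynomial in $T$, so truncation at a large enough power of $T$ preserves the rate.

## 4 Discussion

A smooth, time-invariant confounder can be removed without any model for spillover or carryover. In the plane, Lipschitz continuity is enough for the parametric rate. Any additional Hölder smoothness gives a variance no larger than the oracle's. To obtain these guarantees by weighting, one must use later treatments and must treat them differently from earlier ones.

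The results have limits. Theorem 4 is a worst-case statement whose examples have long memory, and it does not show that any published estimate is biased. Theorem 2 assumes a known offset. With an estimated offset we have proved the optimal rate, but not the limit law. The tuning uses $s$, and we have not studied finite-sample performance.

## References

Arellano, M. and O. Bover (1995). Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics* 68, 29–51.

Blackwell, M. and S. Yamauchi (2021). Adjusting for unmeasured confounding in marginal structural models with propensity-score fixed effects. arXiv:2105.03478.

Bojinov, I. and N. Shephard (2019). Time series experiments and causal estimands: exact randomization tests and trading. *Journal of the American Statistical Association* 114, 1665–1682.

Cesa-Bianchi, N., P. Long and M. Warmuth (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks* 7, 604–619.

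Christiansen, R., M. Baumann, T. Kuemmerle, M. Mahecha and J. Peters (2022). Toward causal inference for spatio-temporal data: conflict and forest loss in Colombia. *Journal of the American Statistical Association* 117, 591–601.

Deshpande, Y., L. Mackey, V. Syrgkanis and M. Taddy (2018). Accurate inference for adaptive linear models. *International Conference on Machine Learning*.

Hall, P. and C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hassibi, B., A. Sayed and T. Kailath (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing* 44, 267–280.

Hirano, K., G. Imbens and G. Ridder (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71, 1161–1189.

Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

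Kato, M., K. McAlinn and S. Yasui (2021). The adaptive doubly robust estimator and a paradox concerning logging policy. *Advances in Neural Information Processing Systems* 34.

Khmaladze, E. (1981). Martingale approach in the theory of goodness-of-fit tests. *Theory of Probability and Its Applications* 26, 240–257.

Kresin, C., D. Clark, L. Davis and M. Hazelton (2026). Causal inference for spatiotemporal point processes in the presence of outcome spillover and carryover. arXiv:2604.12124.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Newey, W. and J. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pan, S. (2026). Identifiability and partial identification under spatial confounding in additive risk models. arXiv:2611.16994.

Papadogeorgou, G., K. Imai, J. Lyall and F. Li (2022). Causal inference with spatio-temporal data: estimating the effects of airstrikes on insurgent violence in Iraq. *Journal of the Royal Statistical Society B* 84, 1969–1999.

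Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Yu, S., Y. Chen, J.-H. Du and G. Li (2026). Semiparametric inference for dynamic causal effects from observational time series. arXiv:2609.27531.

Zhou, L., K. Imai, J. Lyall and G. Papadogeorgou (2024). Estimating heterogeneous treatment effects for spatio-temporal causal inference. arXiv:2412.15128.

---

# Supplementary Appendix

## A Notation and preliminary lemmas

We use two standard results.

- *Mecke equation* (Last and Penrose, 2017, Theorem 4.1). If $W$ is Poisson with intensity $a$, then $\mathbb E\sum_{\omega\in W}F(\omega,W)=\int\mathbb EF(\omega,W\cup\{\omega\})\,a(\omega)\,d\omega$ whenever either side converges absolutely.
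- *Martingale central limit theorem* (Hall and Heyde, 1980, Corollary 3.1). Suppose the summed fourth moments of a martingale difference array tend to zero, and its summed conditional variances tend in probability to a constant $V$. Then its row sums converge in distribution to $N(0,V)$.

On functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$. We drop the subscript $K$ from $\Pi$ and $\mathcal V$. Let $\|g\|_*$ be the largest root mean square of $g$ over one of the $K$ cubes. Taylor's theorem and the equivalence of norms on polynomials give
$$\dim\mathcal V\le CK,\qquad\|u-\Pi u\|_\infty\le CK^{-s/d},\qquad\|g\|_\infty\le C\|g\|_*\quad(g\in\mathcal V).\tag{A.1}$$

Define $\eta_j$ by the same formula for $0\le j\le T+1$. For $j\le T$ we have $\eta_j\le1/(4\kappa)$. Also $\sum_j\eta_j\le C\log T$ and $\sum_j\eta_j^2\le C$.

The operator $\Phi_jg=g-\eta_j\Pi(\lambda_jg)$ is self-adjoint on $\mathcal V$ and acts separately on each cube. Its eigenvalues lie in $[0,1-\eta_j/\kappa]$. Since $\nu\ge\kappa$,
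$$\frac1{\eta_j}-\frac1{\eta_{j+1}}=\frac1\nu,\qquad\|\Phi_jg\|_*\le\frac{\eta_j}{\eta_{j+1}}\|g\|_*.\tag{A.2}$$

Periods before the first are ignored, and $\mathcal F_j$ is trivial for $j\le0$. Let $n_t$ be the number of treatment events in $I_t$, and set
$$[g]_t=\int|g|+\sum_{j\in I_t}\sum_{\omega\in W_j}|g(\omega)|.$$

**Lemma A.1.** *For each $b\ge1$ there is $C_b$, depending only on $b,\kappa,M$, such that every $\mathcal F_{t-M}$-measurable function $g$ satisfies*
$$\mathbb E_{t-M}\big(b^{n_t}[g]_t^2\big)\le C_b\|g\|^2.$$
*Consequently, if a random signed measure satisfies $|\mu(g)|\le C_0^{1+n_t}[g]_t$ for all $g$, then*
$$\mathbb E\|\Pi\mu\|^2\le CK,\qquad\|\mathbb E_{t-M}\Pi\mu\|\le C.$$

**Proof.** The conditional density of the window, relative to independent unit-rate patterns, is at most $e^M\kappa^{2n_t}$. Under the unit-rate law, $n_t$ is Poisson and the points are uniform given $n_t$. The mean of $[g]_t^2$ given $n_t$ is then at most $(n_t+1)^2\|g\|^2$. Summing over $n_t$ proves the first claim.

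For the other two claims, sum $\mathbb E\mu(b_k)^2$ over the basis, and take the supremum of $\mathbb E_{t-M}\mu(g)$ over unit vectors $g\in\mathcal V$. ∎

Taking $g=1$ shows that all exponential moments of $n_t$ are bounded.

Given inputs $x_j\in\mathcal V$ and an initial value $R_0\in\mathcal V$, define outputs $g_j$ by
$$g_j=\eta_jR_{j-1},\qquad R_j=\Phi_jR_{j-1}+x_j=R_{j-1}+x_j-\Pi(\lambda_jg_j).\tag{A.3}$$
Unless stated otherwise, $R_0=0$.

**Lemma A.2.** *(a) Let $m>0$ be constant on each cube, and write $\|g\|_m^2=\int g^2m$. For any $R_0$,*
$$\sum_{j=1}^T\int(\lambda_jg_j^2-2g_jx_j)\,m\le\eta_0\|R_0\|_m^2+\sum_{j=1}^T\eta_j\|R_j-R_{j-1}\|_m^2.$$

*(b) If $R_0=0$ and each $x_j$ is $\mathcal F_j$-measurable and square integrable, then*
$$\sum_j\mathbb E\|g_j\|^2\le C_0\sum_j\mathbb E\big(\|\mathbb E_{j-M}x_j\|^2+\eta_j\|x_j\|^2\big).$$

**Proof.** (a) Because $mg_j\in\mathcal V$, expanding the square gives
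$$\eta_j\|R_j\|_m^2=\eta_j\|R_{j-1}\|_m^2+2\int(g_jx_j-\lambda_jg_j^2)\,m+\eta_j\|R_j-R_{j-1}\|_m^2.$$
By (A.2), $\eta_j-\eta_{j-1}=\eta_j\eta_{j-1}/\nu\le\eta_j^2/\kappa$. Therefore
$$\eta_j\|R_{j-1}\|_m^2\le\eta_{j-1}\|R_{j-1}\|_m^2+\int\lambda_jg_j^2\,m.$$
Substitute this into the first display, sum over $j$, and use $\eta_T\|R_T\|_m^2\ge0$.

(b) Take $m=1$ in (a). Since $\eta_j\le1/(4\kappa)$,
$$\eta_j\|R_j-R_{j-1}\|^2\le2\eta_j\|x_j\|^2+\tfrac12\int\lambda_jg_j^2.$$
It follows that
$$\frac1{2\kappa}\sum_j\|g_j\|^2\le2\sum_j\langle g_j,x_j\rangle+2\sum_j\eta_j\|x_j\|^2.$$

Let $G$ and $X$ be the sums on the left and right of the claim. Both are finite. With terms of nonpositive index set to zero,
$$g_j=\eta_jR_{j-M}+\eta_j\sum_{i=j-M+1}^{j-1}\{x_i-\Pi(\lambda_ig_i)\}.$$
Step sizes at most $M$ periods apart differ by a factor of at most $M+1$. The first term is therefore bounded in norm by $C_0\|g_{j-M+1}\|$. It is also $\mathcal F_{j-M}$-measurable, so $x_j$ may be replaced by $\mathbb E_{j-M}x_j$ in their expected inner product.

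Cauchy–Schwarz now gives $\sum_j\mathbb E\langle g_j,x_j\rangle\le C_0(\sqrt{GX}+X)$. Thus $G\le C_0(\sqrt{GX}+X)$, which implies the claim. ∎

## B Properties of the proposed estimator

Fix a unit vector $v$. For $M\le t\le T$ and a surface $a$ with values in $[\kappa^{-1},\kappa]$, put
$$A_t(a)=\rho_t(a)v^\top\mathbf C_t,\qquad S_t^a=\sum_{j\in I_t}\Big(\frac{W_j}a-\lambda_j\Big),\qquad\mu_t^a=A_t(a)S_t^a.$$
The derivative of $A_t(a)$ in direction $g$ is $-\mu_t^a(g)$. The derivative of $\mu_t^a(g)$ in direction $g'$ is
$$-A_t(a)\Big\{S_t^a(g)S_t^a(g')+\sum_{j\in I_t}W_j(gg'/a^2)\Big\}.$$
Since $|A_t(a)|\le C_0^{1+n_t}$, any two such surfaces satisfy
$$|\mu_t^a(g)|\le C_0^{1+n_t}[g]_t,\qquad|\mu_t^a(g)-\mu_t^{a'}(g)|\le C_0^{1+n_t}[g]_t[a-a']_t.\tag{B.1}$$
Write $\mu_t=\mu_t^{\hat u_t}$. For $t<M$, set all these measures to zero.

### B.1 Proof of Theorem 1

*The oracle.* Integrating out later periods gives $|D_j|\le C_0^{1+n_j}$ on every path. Hence $\mathbb E(\sum_jD_j)^2\le C_0T$.

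*The pilot.* Before truncation, each coefficient of $\hat u_t-\Pi_ku$ is an average of $t-M$ martingale differences, each with variance at most $\kappa^2$. Truncation cannot increase the distance to $u$. By (A.1),
$$\mathbb E\|\hat u_t-u\|^2\le C(k/t+k^{-2s/d})\le Ct^{-r}.\tag{B.2}$$

By the definition of the weights,
$$\hat\pi_tv^\top\mathbf C_t=\{A_t(\hat u_t)-\mu_t(u-\hat u_t)\}-\mu_t(\tilde u_t-u).$$
Taylor's theorem and (B.1) show that the term in braces differs from $A_t$ by at most $C_0^{1+n_t}[\hat u_t-u]_t^2$. The pilot is $\mathcal F_{t-M}$-measurable. By Lemma A.1 and (B.2), this bound has mean at most $Ct^{-r}$.

*The backward pass.* Consider a pass with $K$ cubes. Equation (1) gives
$$\tilde u_{j-1}-\Pi u=\Phi_j(\tilde u_j-\Pi u)+\eta_j\Pi\xi_j+\eta_j\Pi\{\lambda_j(u-\Pi u)\}.$$
Therefore
$$\tilde u_t-\Pi u=e_t+\sum_{j>t}\eta_j\Phi_{t+1}\cdots\Phi_{j-1}\Pi\xi_j,$$
where $e_T=-\Pi u$ and $e_{j-1}=\Phi_je_j+\eta_j\Pi\{\lambda_j(u-\Pi u)\}$. By (A.1) and (A.2),
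$$\frac{\|e_{j-1}\|_*}{\eta_j}\le\frac{\|e_j\|_*}{\eta_{j+1}}+CK^{-s/d}.$$
Summing and using $(T-t)\eta_{t+1}\le\nu$ gives, on every path,
$$\|e_t+\Pi u-u\|_\infty\le C(\eta_t+K^{-s/d}).$$

Let $\mathcal T$ be the set of target periods that use this pass. Let $g_j$ be the output of (A.3) for the input $x_j=1\{j\in\mathcal T\}\Pi\mu_j$. Self-adjointness and a change in the order of summation give
$$\sum_{t\in\mathcal T}\sum_{j>t}\eta_j\langle\Pi\mu_t,\Phi_{t+1}\cdots\Phi_{j-1}\Pi\xi_j\rangle=\sum_{j=1}^T\xi_j(g_j).$$
Collecting terms,
$$\mathbb E\Big|\sum_{t\in\mathcal T}(\hat\pi_tv^\top\mathbf C_t-A_t)+\sum_{j=1}^T\xi_j(g_j)\Big|\le C\sum_{t\in\mathcal T}\big(t^{-r}+\eta_t+K^{-s/d}\big).\tag{B.3}$$

The function $g_j$ is $\mathcal F_{j-1}$-measurable, so the $\xi_j(g_j)$ are martingale differences. Lemmas A.1 and A.2(b) yield
$$\mathbb E\Big\{\sum_j\xi_j(g_j)\Big\}^2\le\kappa^2\sum_j\mathbb E\|g_j\|^2\le C\Big(|\mathcal T|+K\sum_{t\in\mathcal T}\eta_t\Big).\tag{B.4}$$

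*Summation.* If $s>d/2$, there is one pass and $r>1/2$. The right side of (B.3) is $O(T^{1-r})$, and that of (B.4) is $O(T)$.

If $s\le d/2$, pass $l$ has $|\mathcal T|\le2^l$ and $\sum_{t\in\mathcal T}\eta_t\le\nu$. Its contribution to the mean absolute error of the sum is at most
$$C\Big(\sum_{t\in\mathcal T}t^{-r}+2^{l(1-r)}+2^{l/2}\Big).$$
These bounds add to $O(T^{1-r}+T^{1/2})$. In either case, divide by $T_M$ and let $v$ run through the coordinate vectors. ∎

### B.2 Proof of Theorem 2

Regard $D_j$ as a function of $W_j$ and the past. Define
$$f_j(\omega)=\mathbb E_{j-1}D_j(W_j\cup\{\omega\}).$$
Then $\|f_j\|_\infty\le C_0^{1+n_{j-1}}$. For $\mathcal F_{j-1}$-measurable $g$, the Mecke equation and $\mathbb E_{j-1}D_j=0$ give
$$\mathbb E_{j-1}\{D_j\xi_j(g)\}=\int f_jg\lambda_ju.\tag{B.5}$$
Hence
$$\mathbb E_{j-1}\{D_j-\xi_j(g)\}^2=\mathbb E_{j-1}D_j^2+\int\{(g-f_j)^2-f_j^2\}\lambda_ju.\tag{B.6}$$

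Let $(R_j^0,g_j^0)$ solve (A.3) with input $\Pi(\lambda_jf_j)$, and set
$$D_j'=D_j-\xi_j(g_j^0).$$
By (A.2), $\|g_{j+1}^0\|_*\le\|g_j^0\|_*+\kappa\eta_{j+1}\|f_j\|_\infty$. Minkowski's inequality, (A.1) and Lemma A.2(b) give
$$\mathbb E\|g_j^0\|_\infty^4\le C\log^4T,\qquad\sum_j\mathbb E\|g_j^0\|^2\le C_0T.\tag{B.7}$$
The first bound proves the fourth-moment claim.

*The expansion (3).* The right side of (B.3) is $o(\sqrt T)$. It therefore suffices to show that $\sum_j\mathbb E\|g_j-g_j^0\|^2=o(T)$.

Define the signed measures
$$z_j=\sum_{t>j}(\mathbb E_jA_t)\sum_{i\in I_t,\ i\le j}\xi_i/u,\qquad z_0=0.$$
They satisfy $|z_j(g)|\le C_0^{1+n_j}[g]_j$, so $\mathbb E\|\Pi z_j\|^2\le CK$. Since $\mu_j^u=A_j\sum_{i\in I_j}\xi_i/u$, separating the terms with $i=j$ gives
$$\mathbb E_{j-1}\{\mu_j^u(g)+z_j(g)\}=z_{j-1}(g)+\mathbb E_{j-1}\{D_j\xi_j(g/u)\}.$$
By (B.5), the last term is $\int\lambda_jf_jg$. Thus
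$$m_j=\mu_j^u+z_j-z_{j-1}-\lambda_jf_j$$
is a martingale difference, with $\mathbb E\|\Pi m_j\|^2\le CK$.

The difference $g_j-g_j^0$ is the output of (A.3) for the input
$$\Pi(\mu_j-\mu_j^u)+\Pi m_j+\Pi(z_{j-1}-z_j).$$
By linearity, we may bound the summed mean square output for each part separately.

1. By (B.1), Cauchy–Schwarz and Lemma A.1, $\|\mathbb E_{j-M}\Pi(\mu_j-\mu_j^u)\|\le C\|\hat u_j-u\|$. Lemma A.2(b) and (B.2) bound the first part by $C(T^{1-r}+K\log T)$.
2. The second input has conditional mean zero. Lemma A.2(b) gives the bound $CK\log T$.
3. If $R_j$ is driven by the third input, then $R_j+\Pi z_j$ solves (A.3) with input $\eta_j\Pi(\lambda_j\Pi z_{j-1})$. The two outputs differ by $\eta_j\Pi z_{j-1}$. Lemma A.2(b) gives the bound $CK\sum_j\eta_j^2\le CK$.

All three bounds are $o(T)$, because $K\asymp T^{2-2r}$ and $r>1/2$. This proves (3).

*The comparison (4).* Let $\bar u$ be the average of $u$ on each cube, and let $\phi_K=\Pi\phi$. As $T\to\infty$, both $\|u-\bar u\|_\infty$ and $\|\phi-\phi_K\|$ tend to zero. By (B.6) and (B.7),
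$$T_M\{V_T'-V_T(\phi)\}=\sum_j\int\{(g_j^0-f_j)^2-(\phi_K-f_j)^2\}\lambda_j\bar u+\varepsilon_T,\tag{B.8}$$
where $\mathbb E|\varepsilon_T|=o(T)$.

By (A.2), the sequence $R_j'=R_j^0-\phi_K/\eta_{j+1}$ solves (A.3) with initial value $-\phi_K/\eta_1$. Its input is $\Pi\{\lambda_j(f_j-\phi_K)\}+\phi_K/\nu$, and its output is $g_j^0-\phi_K$. Lemma A.2(a) with $m=\bar u$ bounds the sum in (B.8) by
$$\frac{\eta_0}{\eta_1^2}\|\phi_K\|_{\bar u}^2+\frac2\nu\sum_j\int(g_j^0-\phi_K)\phi_K\bar u+\sum_j\eta_j\big\|\Pi\{\lambda_j(f_j-g_j^0)\}+\phi_K/\nu\big\|_{\bar u}^2.$$

The first term is at most $\kappa\|\phi\|^2(T/\nu+4\kappa)$. The second is at most $2\kappa\nu^{-1}\|\phi\|\sum_j\|g_j^0\|$, whose mean is at most $C_0\|\phi\|T/\nu$ by (B.7). The third has mean $O(\log^3T)$.

Dividing by $T_M$ proves (4). The normal limit follows from the martingale central limit theorem. ∎

### B.3 Proof of Corollary 1

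Let $U_t=\sum_{j\in I_t}\mathbb E_{j-1}(\mathbb E_jA_t-\mathbb E_{j-1}A_t)^2$. Cauchy–Schwarz gives $V_T(0)\le MT_M^{-1}\sum_tU_t$.

The variable $U_t-A_t^2$ is $\mathcal F_t$-measurable and has bounded second moment. Its conditional mean given $\mathcal F_{t-M}$ is $-(v^\top\beta_t^*)^2\le0$. After subtracting these means, the variables are uncorrelated at lags of $M$ or more. Hence
$$V_T(0)\le\frac M{T_M}\sum_tA_t^2+o_p(1).$$
By (B.1), Lemma A.1 and (B.2), $\mathbb E|A_t(\hat u_t)^2-A_t^2|\le Ct^{-r/2}$. Theorem 2 now gives
$$V_T'\le v^\top\hat{\mathbf S}v+o_p(1).\tag{B.9}$$

(a) Let $S^2$ be the limit of $v^\top\hat{\mathbf S}v$, and let $X_T=T_M^{-1/2}\sum_jD_j'$. Append $T$ further increments $T^{-1/2}(S^2-V_T')_+^{1/2}\zeta_i$, where the $\zeta_i$ are independent standard normal variables. Call their sum $X_T'$.

By (B.9), the total conditional variance tends to $S^2$. So $X_T+X_T'$ converges in distribution to $N(0,S^2)$. Given the data, $X_T'$ is symmetric about zero. Therefore
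$$\mathbb P(|X_T|>xS)\le2\,\mathbb P(|X_T+X_T'|>xS)\to4\,\mathbb P\{N(0,1)>x\}.$$
Together with (3), this proves (a).

(b) The Cramér–Wold device gives $\sqrt{T_M}(\hat\beta-\bar\beta^*)\to N(0,\mathbf V)$ in distribution. Since $\hat{\mathbf S}=O_p(1)$, applying (B.9) on finite nets of the unit sphere shows that the smallest eigenvalue of $\hat{\mathbf S}-\mathbf V$ is at least $-o_p(1)$. Both claims follow. ∎

### B.4 Proof of Proposition 1

Repeat Section B.1 with $\xi_j=W_j-\lambda_ju_j$, and define $A_t$ using the true intensities. Lemmas A.1 and A.2 are unchanged. Three bounds acquire an extra term.

First, $|A_t-A_t(u)|\le C_0^{1+n_t}\sum_{j\in I_t}\|u_j-u\|_\infty$, which has mean at most $Ct^{-1/2}$.

Second, the pilot has an additional error of norm at most $(t-M)^{-1}\sum_{j\le t-M}\|u_j-u\|_\infty$. Its mean square is at most $C/t$, so (B.2) still holds.

Third, the bound on $\|e_t\|_\infty$ gains the term $C\eta_{t+1}\sum_{j>t}\|u_j-u\|_\infty$. Its root mean square is at most $Ct^{-1/2}$.

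By Cauchy–Schwarz, these changes add at most $C\sum_tt^{-1/2}\le C\sqrt T$ to the mean absolute error of the sum. ∎

## C Proofs of the lower bounds

In $\mathcal M_0$ the treatments are i.i.d., and $\bar\beta^*=\tau\mathbf c$ with
$$\tau=\frac1{T_M}\sum_t\int\Delta(\mathbf w)\,y_t(\overline W_{t-M},\mathbf w)\,Q(d\mathbf w).$$
It suffices to treat $\tau$. In this section, constants may also depend on $h'$, $h''$ and $B$.

Take a smooth function $\psi$ with compact support in $(0,1)^d$, with $\int\psi=0$ and $\|\psi\|_\infty=1$. Let $\psi_k$ be its copy on cube $k$, with the argument rescaled and the height unchanged. For $\sigma\in\{-1,1\}^K$, put
$$G_\sigma=\sum_k\sigma_k\psi_k,\qquad u_\sigma=1+\delta G_\sigma,\qquad\delta=c_0K^{-s/d}.$$
For a small fixed $c_0\le1/4$, every $u_\sigma$ satisfies Assumption 2 and integrates to one.

Let $\operatorname{av}_{\mathbf w}g$ be the average of $g$ over the points of the last pattern $w_M$, or zero if that pattern is empty. Since $|\Delta|$ grows at most exponentially in the number of points, the Mecke equation gives a bounded function $\varpi\ge0$ with
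$$\int|\Delta(\mathbf w)|\operatorname{av}_{\mathbf w}g\;Q(d\mathbf w)=\int\varpi g.$$
We have $\int\varpi>0$. Otherwise, integrating out $w_1,\dots,w_{M-1}$ would give $p_{h'}=p_{h''}$ on nonempty patterns, and hence $h'=h''$ almost everywhere.

The function $|G_\sigma|$ is periodic and does not depend on $\sigma$. Rapidly oscillating periodic functions converge weakly to their mean. Thus, for $q=1,2$,
$$\int\varpi|G_\sigma|^q\to\int\varpi\int|\psi|^q>0\qquad(K\to\infty).\tag{C.1}$$

### C.1 Proof of Theorem 3

*The term $T^{-1/2}$.* Take $u=1$. Let $y_t$ equal one fair Bernoulli variable on $\{\Delta>0\}$ and another on the complement, all independent. Exactly one of the two is unobserved in each period.

Given the data, $\tau$ is therefore a translate of a $\operatorname{Bin}(T_M,1/2)$ variable multiplied by $\int|\Delta|\,dQ/(2T_M)$. Its mean distance from any point is at least $cT^{-1/2}$. This proves the theorem for $s\ge d/2$.

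*The term $T^{-r}$.* Let $s<d/2$. Take $K$ to be a large multiple of $T^{2-2r}$, rounded up to a $d$th power. Then $K\ge T$ and $\delta\asymp T^{-r}$.

For $\epsilon=\pm1$, define a prior as follows. Draw $\sigma$ uniformly and set $u=u_\sigma$. Draw independent uniform variables $\zeta_t$ on $[0,1]$, and set
$$y_t(\mathbf w)=1\Big\{\zeta_t\le\frac12+\frac\epsilon8\operatorname{sgn}\Delta(\mathbf w)\,\operatorname{av}_{\mathbf w}(G_\sigma/u_\sigma)\Big\}.$$

Given $\sigma$, the estimand is an average of bounded i.i.d. terms. Since $\int\Delta\,dQ=0$ and $G_\sigma/u_\sigma=G_\sigma-\delta G_\sigma^2/u_\sigma$,
$$\epsilon\tau=\frac18\int\varpi G_\sigma-\frac\delta8\int\varpi\frac{G_\sigma^2}{u_\sigma}+O_p(T^{-1/2}).$$
The first integral has mean zero and variance $O(1/K)$. Both $K^{-1/2}$ and $T^{-1/2}$ are $o(\delta)$. By (C.1), $\epsilon\tau\le-c\delta$ with probability tending to one.

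It remains to show that the two priors cannot be reliably distinguished. Give each treatment event at $\omega$ an independent mark $z=\pm1$ with mean $\epsilon G_\sigma(\omega)/\{4u_\sigma(\omega)\}$. Let $\bar z_t$ be the average mark in $W_t$, or zero if it is empty.

The observed outcomes can be generated as independent Bernoulli variables with means $\{1+\operatorname{sgn}\Delta(\mathbf W_t)\bar z_t\}/2$. This rule involves neither $\sigma$ nor $\epsilon$. So it suffices to compare the laws of the marked patterns.

Relative to unit-rate patterns with fair marks, the mixture likelihood is $\prod_kL_{k,\epsilon}$, where
$$L_{k,\epsilon}=\frac12\sum_{\sigma_k=\pm1}\prod_i\{1+\sigma_k(\delta+\epsilon z_i/4)\psi_k(\omega_i)\}.$$
The product runs over the $n$ events in cube $k$ from all periods. The cubes are independent under the reference law. Since $L_{k,\epsilon}\ge2^{-n}$, the squared Hellinger distance for one cube is at most the reference mean of $2^n(L_{k,1}-L_{k,-1})^2$.

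Multiplying by $2^n$ doubles the Poisson rate and contributes a factor $e^{T/K}$. Put $x=2T\|\psi\|^2/K\le2$. At the doubled rate, the Poisson product formula and $\int\psi_k=0$ give
$$\mathbb E(L_{k,\epsilon}L_{k,\epsilon'})=\cosh\{x(\delta^2+\epsilon\epsilon'/16)\}.$$
The total squared Hellinger distance is therefore at most
$$4Ke^{T/K}\sinh(x\delta^2)\sinh(x/16)\le C\delta^2T^2/K.$$

For a large enough multiple in the choice of $K$, the total variation distance is at most $1/2$. The sign of any estimator then fails to identify $\epsilon$ with average probability at least $1/4$. Its average risk under the two priors is at least $c\delta\{1/4-o(1)\}$. ∎

### C.2 Proof of Theorem 4

*Reduction to the error of the weights.* Fix $u=u_\sigma$. Let $\bar\pi_t^\sigma(\overline W_{t-M},\mathbf w)$ be the result of setting $\mathbf W_t=\mathbf w$ in $\pi_t$ and integrating out $W_{t+1},\dots,W_T$. Let $p_\sigma(\mathbf w)$ be the product of $u_\sigma$ over all points of $\mathbf w$, which is the density of the window.

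The bias for $\tau$ is
$$\frac1{T_M}\sum_t\mathbb E_\sigma\int(\bar\pi_t^\sigma p_\sigma-\Delta)\,y_t\,dQ.$$
Because carryover is unrestricted, both $y_t=1\{\bar\pi_t^\sigma p_\sigma>\Delta\}$ and its complement are admissible potential outcomes. The difference between their biases is
$$\mathcal D(\sigma)=\frac1{T_M}\sum_t\int\mathbb E_\sigma|\bar\pi_t^\sigma p_\sigma-\Delta|\,dQ.$$
The worst-case absolute bias is thus at least half the average of $\mathcal D(\sigma)$ over $\sigma$. We show that this average is at least $c\delta$.

*Neighboring surfaces.* Let $u_+$ and $u_-$ differ only in the sign on cube $k$. Let $P_\pm$ be the corresponding laws of $\ell\le T$ independent patterns. For $1\le q\le1/\delta$, a second-order expansion and $\int\psi_k=0$ give
$$\mathbb E_-\Big(\frac{dP_-}{dP_+}\Big)^q=\exp\Big\{\ell\int\big(u_-^{q+1}u_+^{-q}-u_-\big)\Big\}\le\exp(Cq^2\delta^2T/K).\tag{C.2}$$
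The same bound holds with the signs exchanged.

For part (a), take $K$ to be a large multiple of $T^{1-r}$. Then $\delta\asymp T^{-r/2}$. With $q=1$, (C.2) bounds the total variation distance between $P_+$ and $P_-$ by $1/2$.

For part (b), take $q=2(B+2)\log T$. Let $K$ be a multiple of $(T\log T)^{1-r}$ large enough that the right side of (C.2) is at most $T$. Then $\delta\asymp(T\log T)^{-r/2}$, and $q\delta\le1$ for large $T$. Markov's inequality gives
$$P_-(dP_-/dP_+>2)\le2^{-q}T\le T^{-B-1},\tag{C.3}$$
and likewise with the signs exchanged.

*A bound for one window.* Fix $t$ with $t-M\ge\lceil(T-M)/2\rceil$. At least half of the target periods qualify. Fix $\mathbf w$ such that $w_M$ is nonempty and no cube contains two points of $\mathbf w$.

Choose $\omega\in w_M$, lying in cube $k$, and pair the sign vectors that differ only at $k$. For one such pair, write
$$p_\pm=p_0\{1\pm\delta\psi_k(\omega)\},\qquad\theta_\pm=\Delta(\mathbf w)/p_\pm,\qquad E_\pm=\mathbb E_\pm|\bar\pi_t^\pm-\theta_\pm|,$$
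where $p_0$ is the product over the remaining points. We claim that
$$E_++E_-\ge\tfrac12|\theta_+-\theta_-|-T^{-1}(1+|\theta_+|+|\theta_-|).\tag{C.4}$$

For sequential weights, $\bar\pi_t^+=\bar\pi_t^-$. The triangle inequality and the total variation bound give (C.4) without its last term.

For symmetric weights, divide the $T-M$ periods outside the window into two groups, each of size at most $t-M$. Generate the first group from $u_+$ and the second from $u_-$. Let $F$ be the resulting mean of $\pi_t$, with the window fixed at $\mathbf w$.

Integrating out the first group leaves a function $H$ of the second, with $F=\mathbb E_-H$. By symmetry, the second group may be placed among the first $t-M$ periods. Under $u_+$, $H$ is then a conditional expectation of $\bar\pi_t^+$. Jensen's inequality gives $\mathbb E_+|H-\theta_+|\le E_+$.

By (C.3) and $|H|\le T^B$,
$$|F-\theta_+|\le\mathbb E_-|H-\theta_+|\le2E_++T^{-B-1}(T^B+|\theta_+|).$$
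Exchanging the roles of the groups gives the corresponding bound on $|F-\theta_-|$. Adding the two proves (C.4).

*Integration.* We have $p_\pm\ge3p_0/4$ and $p_0|\theta_+-\theta_-|\ge2\delta|\psi_k(\omega)\Delta(\mathbf w)|$. Average (C.4) over the pairs and over $\omega\in w_M$. If $\mathbf w$ has $n$ points, this gives
$$2^{-K}\sum_\sigma\mathbb E_\sigma|\bar\pi_t^\sigma p_\sigma-\Delta|\ge\frac38\delta\,|\Delta(\mathbf w)|\operatorname{av}_{\mathbf w}|G_\sigma|-\frac CT\big\{(5/4)^n+|\Delta(\mathbf w)|\big\}.$$

The last term integrates to $O(1/T)=o(\delta)$. Windows with two points in one cube have $Q$-probability $O(1/K)$, so their $|\Delta|$-mass tends to zero.

By (C.1), the integral over the remaining windows is at least $c\delta$ for large $T$. Summing over the qualifying periods proves both parts. ∎
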